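# Scheduled SCOPE: Acceleration by Varying Only the Proximal Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

SCOPE is a distributed method in which each Worker minimizes a corrected local objective with a proximal term of weight $c$, and the Master averages the results. A small $c$ can cause divergence, so existing analyses keep $c$ large. The best known bound is $O((\delta/\mu)\log(1/\epsilon))$ rounds, where $\mu$ is the strong convexity constant and $\delta$ measures the dissimilarity of the local functions. We ask what happens when $c$ changes between rounds and the method is otherwise unchanged. We construct a predetermined schedule that needs $O((\delta/\mu)^{\alpha}\log(1/\epsilon))$ rounds, where $\alpha=\log_{1+\sqrt2}2\approx0.7864$. The bound holds for every data partition, does not involve the smoothness constant, and allows inexact local solutions. We also prove that no predetermined schedule has a smaller exponent, even with two Workers.

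## 1 Introduction

Training a model such as regularized logistic regression amounts to minimizing a finite sum $P(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\mathbb R^d$. When the data are spread over $p$ Workers, $P$ is the average of local functions $F_1,\dots,F_p$, and a main cost is the number of communication rounds.

SCOPE (Zhao et al. 2017) lowers this cost by running many variance-reduced steps locally. A term $c(u-w_t)$ ties each local iterate to the global one. Zhao et al. prove linear convergence for $c>L-\mu$, where $L$ is the smoothness constant, and give a two-Worker example that fails to converge for small $c$. With exact local minimization, SCOPE coincides with DANE (Shamir, Srebro, and Zhang 2014).

Later work falls into two groups. The first keeps the iteration and permits a smaller constant $c$ when the local functions are similar (Zhao et al. 2018; Cen et al. 2020). The best general bound we know is $O((\delta/\mu)\log(1/\epsilon))$ (Jiang, Rodomanov, and Stich 2024a). The second adds momentum or auxiliary sequences (Reddi et al. 2016; Kovalev et al. 2022; Jiang, Rodomanov, and Stich 2024b). It reaches the dependence $\sqrt{\delta/\mu}$ of the lower bound of Arjevani and Shamir (2015).

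For gradient descent, occasional long steps alone give the exponent $\alpha$ (Altschuler and Parrilo 2025; Grimmer, Shu, and Wang 2025; Zhang and Jiang 2026). This extends to proximal gradient descent (Bok and Altschuler 2025), and the exponent is optimal (Ye and Liu 2026; Liu and Ye 2026; Jeong and Hong 2026). These results do not decide the question for SCOPE. A round of SCOPE averages $p$ different implicit steps, and it is not in general a proximal gradient step for a fixed splitting of $P$.

In this paper, we determine the best exponent that SCOPE can reach by scheduling $c$:

- **Upper bound.** An explicit schedule halves the squared error every $O((\delta/\mu)^\alpha)$ rounds, for $\delta\ge\mu$ and however large $L/\delta$ is (Theorem 1).
- **Lower bound.** Every predetermined schedule needs $(\delta/\mu)^{\alpha-o(1)}$ rounds to do so, already for $p=2$ (Theorem 2).

These results concern SCOPE and DANE themselves. Methods with momentum remain faster, and Theorem 2 shows that no predetermined schedule closes that gap. Our universal constants are large and unoptimized, and we make no empirical claim.

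## 2 Scheduled SCOPE

### 2.1 Framework of Scheduled SCOPE

Worker $k$ stores a set $\mathcal D_k$ of $q=n/p$ instances, and $F_k=\frac1q\sum_{i\in\mathcal D_k}f_i$. An overline denotes the average over $k$. We call $h=1/c$ the *length* of a round.

> **Algorithm 1: A round of length $h$ from $x$**
> 1. The Master collects and broadcasts $z=\nabla P(x)$.
> 2. Worker $k$ returns an approximate minimizer $\tilde u_k$ of
> $$\Psi_k(u)=G_k(u)+\tfrac1{2h}\|u-x\|^2,\qquad G_k(u)=F_k(u)+\langle z-\nabla F_k(x),u-x\rangle .$$
> 3. The Master outputs $y=\overline{\tilde u_k}$.

SCOPE implements step 2 by starting at $u=x$ and making $M$ updates, each with $i$ drawn uniformly from $\mathcal D_k$:
$$u\leftarrow u-\eta\big(\nabla f_i(u)-\nabla f_i(x)+z+c(u-x)\big).\tag{1}$$

The lengths come from Algorithm 2, where $r=\sqrt2-1$ and $\delta$ is the constant of Assumption 2 below. The inputs are a total length $H$ and an error budget $\lambda$.

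> **Algorithm 2: $\mathrm{Schedule}(H,\lambda)$**
> 1. Replace $\lambda$ by $\min\{\lambda,\frac13(1+\delta H)^{-1/25}\}$.
> 2. If $10\delta^2H^2\le\lambda$, return the single length $H$.
> 3. Put $s=\lambda/2$ and return the concatenation
> $$\mathrm{Schedule}\big(rH,(2+\sqrt2)s\big),\qquad r^2(1-s)H,\qquad \mathrm{Schedule}\big(r(1+rs)H,\sqrt2\,s\big).$$

With $s=0$, step 3 is the symmetric recursion behind the silver stepsizes of gradient descent. For SCOPE, our estimate for a short round has a relative error of order $\delta^2h^2$. Under the symmetric recursion, this error bound would grow by the factor $1+r^2$ per level and spoil the exponent. However, errors in the left block count only $r^2$ times as much as errors in the right block. Algorithm 2 therefore gives the left block a larger budget, and subdivides further only where the budget is small.

### 2.2 Communication Cost

The extra subdivisions cost only a constant factor. Throughout, $C$ denotes a universal constant that may change between occurrences.

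**Lemma 1.** *$\mathrm{Schedule}(H,1)$ returns at most $C(1+\delta H)^\alpha$ lengths. They sum to $H$, and the smallest satisfies $h_{\min}\ge H(2+\delta H)^{-C}$.*

## 3 Convergence of Scheduled SCOPE

All proofs are in the appendix. Let $w^*$ be a minimizer of $P$.

**Assumption 1 (Convexity).** *Each $F_k$ is differentiable and $\mu$-strongly convex, with $\mu\ge0$.*

**Assumption 2 (Dissimilarity).** *For some $\delta>0$ and all $a,b$,*
$$\overline{\|\nabla(F_k-P)(a)-\nabla(F_k-P)(b)\|^2}\le\delta^2\|a-b\|^2 .$$

These are the assumptions of Jiang, Rodomanov, and Stich (2024a). The assumptions of Zhao et al. imply them with $\delta=L$ for every partition, but $\delta$ can be far smaller than $L$.

Let $\phi_x(h)=\overline{\min\Psi_k}$, and fix $\zeta\in[0,1)$. A round is *accurate* if its mean local error $\mathcal E=\overline{\Psi_k(\tilde u_k)}-\phi_x(h)$ satisfies
$$2\mathcal E\max\{h,1/\mu\}\le\zeta\|y-x\|^2 .$$
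For $\mu=0$ this means $\mathcal E=0$. The following quantity takes the place of the squared gradient norm:
$$S_x(h)=\frac{2\,(P(x)-\phi_x(h))}{(1-\zeta)h}.$$

**Lemma 2.** *$S_x(h)$ is nonnegative and nonincreasing in $h$. An accurate round satisfies, for every $u$,*
$$\|y-u\|^2+2h(\phi_x(h)-P(u))\le\|x-u\|^2+\zeta\|y-x\|^2,\tag{2}$$
$$2h\,\phi_x(h)\ge2hP(y)+(1-\delta^2h^2-\zeta)\|y-x\|^2,\tag{3}$$
$$\|y-u\|^2+2h(P(x)-P(u))\le\|x-u\|^2+h^2S_x(h).\tag{4}$$

Estimates like (2) and (3) are standard for DANE, and they give progress only when $\delta h\le1$. Inequality (4) is useful for every length. By monotonicity, its error term is controlled by a hypothetical short round from the same point. This is how we avoid $L$.

Call a sequence of lengths with sum $H$ *$\lambda$-good* if every accurate run of it, from any $x$ to its endpoint $y$, satisfies
$$\|y-u\|^2+2H(P(y)-P(u))+e^{-\lambda}H^2S_y(H/3)\le\|x-u\|^2\quad\text{for all }u.\tag{5}$$

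**Lemma 3.** *If $2\zeta\le\delta^2H^2\le1/30$, the single length $H$ is $10\delta^2H^2$-good.*

**Lemma 4.** *Let $0\le s\le1/6$. Concatenate a $(2+\sqrt2)s$-good sequence of sum $rH$, the length $r^2(1-s)H$, and a $\sqrt2s$-good sequence of sum $r(1+rs)H$. The result is $2s$-good.*

Lemma 4 is an analogue, with error budgets, of the composition rules of Grimmer, Shu, and Wang (2025) and Zhang and Jiang (2026).

**Theorem 1.** *Under Assumptions 1 and 2, run the lengths of $\mathrm{Schedule}(H,1)$ with rounds that are accurate for $\zeta=\delta^2h_{\min}^2/2$. After these $T\le C(1+\delta H)^\alpha$ rounds,*
$$\|w_T-w^*\|^2+2H\big(P(w_T)-P(w^*)\big)\le\|w_0-w^*\|^2 .$$
*If $\mu>0$, repeating the schedule with $H=1/\mu$ reduces the squared distance by a factor $\epsilon\le1/2$ in $O((1+\delta/\mu)^\alpha\log(1/\epsilon))$ rounds.*

For $\mu=0$, the theorem gives the rate $O(\delta\|w_0-w^*\|^2/T^{1/\alpha})$, where $1/\alpha\approx1.27$.

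The required accuracy can be reached by SCOPE's own inner loop.

**Corollary 1.** *Suppose also that each $f_i$ is $L$-smooth and $0<\mu\le\delta\le L$. Run $N$ rounds of the repeated schedule with $H=1/\mu$. Either of the following local solvers makes all rounds accurate with probability at least $1-\pi$.*

*(a) The loop (1), with suitable $1/(\eta L)$ and $M$ polynomial in $L/\mu$, $N$ and $1/\pi$.*

*(b) If each $f_i$ is convex, multi-epoch SVRG on $\Psi_k$. In each period, a Worker then evaluates $O\big((q(\delta/\mu)^\alpha+L/\mu)\log\frac{2LN}{\mu\pi}\big)$ gradients.*

## 4 Impact of Parameter $c$

For $\delta\gg\mu$, our schedule uses values of $c$ as small as $7\mu$, which can diverge if held fixed. No other ordering or choice of values improves the exponent. In this section, local problems are solved exactly.

**Theorem 2.** *For every $\alpha'<\alpha$ there is $\kappa_0$ with the following property. Let $L/\mu\ge\kappa_0$, $T\le(L/\mu)^{\alpha'}$ and $c_0,\dots,c_{T-1}\ge0$. There are two $L$-smooth, $\mu$-strongly convex functions $F_1,F_2$, in dimension at most $2T+2$, and a point $w_0\ne w^*$ for which*
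$$\|w_T-w^*\|\ge0.9\,\|w_0-w^*\|.$$

These functions satisfy Assumption 2 with $\delta=L$, so the exponents in Theorems 1 and 2 match.

The proof uses the checkpoints of Ma and Chen (2026), the chain and extremal argument of Jung, Cho, and Yun (2026), and the circular bending of Ye and Liu (2026). Liu and Ye (2026) treat strongly convex gradient descent. We add a pair of Workers that imitates a gradient step of any length up to a small relative error, and a version of the bending construction that tolerates this error.

### Quadratic Local Functions

Quadratics show that both the schedule and the averaging are needed. They also give a special case with a better exponent.

**Proposition 1.** *Let $\delta\ge8\mu>0$.*

*(a) Every constant $c$ needs $\Omega(\delta/\mu)$ rounds to halve the error in the worst case.*

*(b) If the Master always keeps the output of Worker 1 in place of the average, every schedule needs $\Omega(\delta/\mu)$ rounds in the worst case.*

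*(c) If the $F_k$ are quadratics with commuting Hessians, a predetermined schedule needs only $O(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds.*

## 5 Conclusion

Values of $c$ that are unsafe on their own accelerate SCOPE when suitably interleaved with safe ones. The optimal exponent of $\delta/\mu$ over predetermined schedules is $\log_{1+\sqrt2}2$. Our lower bound loses a subpolynomial factor and does not include $\log(1/\epsilon)$. We also leave open the exponent for quadratics with noncommuting Hessians.

## A Appendix

### A.1 Proof of Lemma 1

The lengths sum to $H$ because $2r+r^2=1$. View the calls as nodes of a binary tree, and call a node *internal* if it reaches step 3. At a node, let $X$ be $\delta$ times its total length, and let $\lambda$ be its budget after step 1. The root has $X=X_0$.

A child's $X$ lies between $rX$ and $r(1+r\lambda/2)X\le X/2$. At an internal node, $\lambda\le\min\{10X^2,X^{-1/25}\}$. The budgets along any chain of ancestors therefore sum to at most $C$. Hence every node at depth $j$ has
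$$r^jX_0\le X\le Cr^jX_0.\tag{6}$$

Let $Z_j=2^{-j}\sum\lambda^{-1/2}$, summed over the nodes at depth $j$, and let $m_j=(1+r^jX_0)^{1/50}$. Before step 1, the two children multiply $\lambda^{-1/2}$ by $\sqrt{2-\sqrt2}$ and $2^{1/4}$. The mean of these factors is below $0.978$. By (6), step 1 adds at most $Cm_{j+1}$ to $\lambda^{-1/2}$. Thus
$$Z_{j+1}\le0.978\,Z_j+Cm_{j+1},\qquad Z_0\le Cm_0 .$$
Since $m_{j+1}/m_j\ge r^{1/50}>0.982$, we get $Z_j\le Cm_j$ for all $j$.

Let $J\ge0$ be the least integer with $r^JX_0\le1$. An internal node has $1<\sqrt{10}\,X\lambda^{-1/2}$. So the number of internal nodes at depth $j\ge J$ is at most
$$Cr^jX_0\,2^jZ_j\le C\,2^J(2r)^{j-J}.$$
As $2r<1$, the whole tree has at most $C2^J\le C(1+X_0)^\alpha$ nodes, and each node contributes one length.

The same bound falls below 1 once $j>C(J+1)$, which bounds the depth. Each node contributes at least $1/8$ of its total length, so (6) gives the bound on $h_{\min}$. ∎

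### A.2 Proof of Lemma 2

Since $\overline{G_k}=P$,
$$\frac{P(x)-\phi_x(h)}h=\overline{\max_v\Big[\frac{G_k(x)-G_k(x+hv)}h-\frac{\|v\|^2}2\Big]}.$$
Each bracket vanishes at $v=0$ and is nonincreasing in $h$ by convexity. This proves the first claim.

Let $y^\circ$ be the average of the exact local minimizers. Strong convexity of $\Psi_k$ and Jensen's inequality give
$$2hP(u)+\|x-u\|^2\ge2h\phi_x(h)+(1+\mu h)\|y^\circ-u\|^2,\qquad(1+\mu h)\|y-y^\circ\|^2\le2h\mathcal E .$$
For $\mu=0$ we have $y=y^\circ$, and (2) follows. For $\mu>0$, use
$$\|y-u\|^2\le(1+\mu h)\|y^\circ-u\|^2+\big(1+\tfrac1{\mu h}\big)\|y-y^\circ\|^2 .$$
The last term is at most $2\mathcal E/\mu\le\zeta\|y-x\|^2$, which proves (2).

Put $e_k=\nabla G_k(y)-\nabla P(y)$. Assumption 2 gives $\overline{\|e_k\|^2}\le\delta^2\|y-x\|^2$. Linearizing $G_k$ at $y=\overline{\tilde u_k}$, we obtain
$$\begin{aligned}\overline{\Psi_k(\tilde u_k)}&\ge P(y)+\frac{\|y-x\|^2}{2h}+\overline{\langle e_k,\tilde u_k-y\rangle+\frac{\|\tilde u_k-y\|^2}{2h}}\\&\ge P(y)+\frac{1-\delta^2h^2}{2h}\|y-x\|^2 .\end{aligned}$$
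Together with $2h\mathcal E\le\zeta\|y-x\|^2$, this proves (3).

Taking $u=x$ in (2) gives $\|y-x\|^2\le h^2S_x(h)$. Substituting this and $2h\phi_x(h)=2hP(x)-(1-\zeta)h^2S_x(h)$ into (2) proves (4). ∎

### A.3 Proof of Lemma 3

Let $\sigma=\delta^2H^2$ and $g=(x-y)/H$. By (2), (3) and $2\zeta\le\sigma$,
$$\|y-u\|^2+2H(P(y)-P(u))+(1-2\sigma)H^2\|g\|^2\le\|x-u\|^2.\tag{7}$$
Expanding the squares, this says that $P(u)\ge P(y)+\langle g,u-y\rangle-\sigma H\|g\|^2$ for all $u$.

Let $y'$ be the result of an exact round of length $\tau=H/3$ from $y$. For an exact round, (3) holds with $\zeta=0$, so
$$\phi_y(\tau)\ge P(y')+\frac{1-\sigma/9}{2\tau}\|y'-y\|^2\ge P(y)-\sigma H\|g\|^2-\frac{\tau\|g\|^2}{2(1-\sigma/9)}.$$
Hence $(1-\sigma/2)S_y(H/3)\le(1+7\sigma)\|g\|^2$. For $\sigma\le1/30$ we have $(1-2\sigma)(1-\sigma/2)\ge e^{-3\sigma}$. Therefore $(1-2\sigma)\|g\|^2\ge e^{-10\sigma}S_y(H/3)$, and (7) implies (5). ∎

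### A.4 Proof of Lemma 4

Let the three parts have total lengths $H_1,h,H_2$ and move $x\to a\to b\to y$. Put $\lambda_1=(2+\sqrt2)s$ and
$$A=S_a(h),\quad E=e^{-\sqrt2s}H_2^2S_y(H/3),\quad Z=E-h^2A,\quad\Delta=P(a)-P(y).$$
We have $h/H_1=r(1-s)>1/3$ and $H_2\le H$. By monotonicity of $S$, goodness of the first part gives
$$\|a-u\|^2+2H_1(P(a)-P(u))+e^{-\lambda_1}H_1^2A\le\|x-u\|^2.\tag{8}$$
Similarly, (4) and goodness of the last part give
$$\|y-u\|^2+2h(P(a)-P(u))+2H_2(P(y)-P(u))+Z\le\|a-u\|^2.\tag{9}$$

Add the cases $u=a$ and $u=y$ of (9). The distances cancel, leaving $Z\le(H_2-h)\Delta$, where $H_2>h$.

Next add (8) and (9) for general $u$:
$$\|y-u\|^2+2H(P(y)-P(u))+\big[2(H_1+h)\Delta+Z+e^{-\lambda_1}H_1^2A\big]\le\|x-u\|^2 .$$
The bracket is at least $\Gamma E+(e^{-\lambda_1}H_1^2-\Gamma h^2)A$, where
$$\Gamma=1+\frac{2(H_1+h)}{H_2-h}=\frac1{r^2(1+\sqrt2s)}.$$

Using $\ln(1-s)\le-s-s^2/2$ and $\ln(1+\sqrt2s)\ge\sqrt2s-s^2$, we get
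$$\frac{\Gamma h^2}{H_1^2}=\frac{(1-s)^2}{1+\sqrt2s}\le e^{-\lambda_1}.$$
Also,
$$\frac{\Gamma H_2^2}{H^2}\ge\frac{1+2rs}{1+\sqrt2s}\ge e^{-(2-\sqrt2)s}.$$
So the bracket is at least $e^{-2s}H^2S_y(H/3)$. ∎

### A.5 Proof of Theorem 1

A $\lambda$-good sequence is also good for every larger budget. By induction over the finite recursion tree, each call of Algorithm 2 returns a sequence that is good for its input budget: Lemma 3 covers step 2, and Lemma 4 covers step 3.

Now take $u=w^*$ in (5) and apply Lemma 1. For $H=1/\mu$, strong convexity gives $2H(P(w_T)-P(w^*))\ge\|w_T-w^*\|^2$. Each period therefore halves the squared distance. ∎

### A.6 Proof of Corollary 1

Let $u_k^\circ$ minimize $\Psi_k$. Since $\nabla\Psi_k(x)=z$, strong convexity gives $\|x-u_k^\circ\|\le h\|z\|$. Cocoercivity gives $\langle z,x-u_k^\circ\rangle\ge\|z\|^2/(L+c)$, and hence $\|x-y^\circ\|\ge\|z\|/(L+c)$. Suppose that
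$$\overline{\|\tilde u_k-u_k^\circ\|^2}\le\frac{\zeta\mu\|z\|^2}{4(L+c)^3}.\tag{10}$$
Then $\|y-x\|\ge\|z\|/(2(L+c))$, and smoothness gives $2\mathcal E/\mu\le\zeta\|y-x\|^2$. As $h\le1/\mu$, the round is accurate.

By Lemma 1, $c/\mu$ and $1/\zeta$ are polynomially bounded in $L/\mu$. By Markov's inequality and a union bound, it suffices to make the conditional expectation of the left side of (10) at most $\pi/N$ times the right side.

(a) The direction in (1) has mean $\nabla\Psi_k(u)$. Its second moment is at most
$$(L+c)^2\|u-u_k^\circ\|^2+L^2\|u-x\|^2\le3(L+c)^2\|u-u_k^\circ\|^2+2L^2\|x-u_k^\circ\|^2 .$$
For $\eta\le\mu/(3(L+c)^2)$, expanding the squared distance and iterating gives
$$\mathbb E\|\tilde u_k-u_k^\circ\|^2\le\big(e^{-\eta\mu M}+2\eta L^2/\mu\big)h^2\|z\|^2 .$$
Polynomial values of $1/(\eta L)$ and $M$ therefore suffice.

(b) For an average of $q$ smooth convex functions with condition number $\kappa'$, SVRG reduces the expected gap by a factor $\omega$ with $O((q+\kappa')\log(1/\omega))$ gradients (Johnson and Zhang 2013). Here $\kappa'\le1+Lh$ and the initial gap is at most $h\|z\|^2/2$, so a polynomial $1/\omega$ suffices. Sum over one period, using $\sum h=1/\mu$. ∎

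### A.7 Proof of Theorem 2

Fix $\varepsilon\in(0,1/100]$ such that $\theta=1-6\varepsilon$ satisfies $\beta:=\theta\alpha>\alpha'$. Put $Q=8/\varepsilon^2$. Scaling all functions and all $c_t$ by a common factor leaves the iterates unchanged. We may thus assume $L=3Q$, with $\mu$ sufficiently small.

**The two Workers.** For a convex, 2-smooth $f$ with $f\ge f(0)=0$, define
$$F_{1,2}(x,x')=f\big(x\pm\sqrt{Q-1}\,x'\big)+\tfrac\mu2\big(\|x\|^2+\|x'\|^2\big).$$
These functions are $L$-smooth and $\mu$-strongly convex, and $w^*=0$.

In this proof, the step of a round is $h=1/(\mu+c)$. Define $x^+$, $u$ and $\xi$ by
$$x^+=x-h(\nabla f(u)+\mu x),\qquad u=x^+-h(Q-1)\xi,\qquad\xi=\nabla f(u)-\nabla f(x).\tag{11}$$
Eliminating $x^+$ gives the proximal equation
$$u+hQ\nabla f(u)=(1-h\mu)x+h(Q-1)\nabla f(x),$$
which has a unique solution. The optimality conditions show that, from $(x,0)$, the Workers return $(x^+,\mp h\sqrt{Q-1}\,\xi)$. Their average is $(x^+,0)$, so SCOPE follows (11).

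We need two lemmas. The first transfers the error to a new coordinate at a chosen long step.

**Lemma 5.** *Let $B=1+\varepsilon^{-1-4/\varepsilon}$. Take $m\ge0$ steps $h_1,\dots,h_m$ with sum $\Sigma$, followed by a step $b+2$ with $b>0$. Let $D>0$, $\ell\ge0$ and $W\ge\Sigma+B$ satisfy*
$$\mu W(1+\ell/D)\le\varepsilon^3/16.\tag{12}$$
*There are $\ell'>0$ and a convex, 1-smooth $\psi\ge0$ on $\mathbb R^2$ such that:*

*(i) $\psi(x)=0$ if $x_1\le\ell$ and $x_2\ge0$, and $\partial_2\psi(x)=0$ if $x_2\ge\ell'$.*

*(ii) When (11) is run on $\psi$ from $(\ell+D,0)$, all points at which a gradient is evaluated lie in $\{x_1\ge\ell,\ x_2\le\ell'\}$.*

*(iii) The final second coordinate is $\ell'+D'$, where $D'\ge\theta bD/W$ and $\ell'/D'\le W/b$.*

*Proof. Step 1: the function.* Let $o=(\varepsilon,-\varepsilon)$, $\nu=\varepsilon+\varepsilon^2$ and $n^0=(\sqrt{1-\nu^2},\nu)$. Define
$$K=\{g:\ \|g-o\|\le1,\ \ 0\le g_2\le g_1/\varepsilon,\ \ g_1\le\varepsilon+n_1^0\},\qquad\Phi(v)=\max_{g\in K}\big[\langle g,v\rangle-\tfrac12\|g\|^2\big].$$
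As $0\in K$, we have $\Phi\ge0$. Its gradient is the projection $\Pi$ onto $K$.

The set $K$ is preserved by lowering $g_2$ to $0$, and by lowering a coordinate $g_1>\varepsilon$ to $\varepsilon$. Hence
$$v_2\le0\Rightarrow\Pi(v)_2=0,\qquad v_1\le0\Rightarrow\Pi(v)_1\le\varepsilon.\tag{13}$$

Let $v^m=o+(\varepsilon,\sqrt{1-\varepsilon^2})\in K$. For $v\ge v^m$ coordinatewise, write $v-o=(X,Y)$ and $R=\|v-o\|\ge1$. Call $v$ *curved* if $Y/R\ge\nu$. Then
$$\Pi(v)=o+(X,Y)/R\ \text{ if $v$ is curved},\qquad\Pi(v)=o+n^0\ \text{ otherwise}.\tag{14}$$
In the first case, the projection onto the disc lies in $K$. In the second, $(X,Y)-n^0$ is a nonnegative combination of the outward normals $n^0$ and $(1,0)$. In both cases, $\Pi(v)\in[\varepsilon,1+\varepsilon]\times[\varepsilon^2,1]$.

Given trial directions $a^1,\dots,a^m\in[0,1+2\varepsilon]^2$, define backwards $v^{j-1}=v^j+h_ja^j$. Set
$$\gamma=\frac D{v^0_1+v^0_2/\varepsilon},\qquad\ell'=\gamma v_2^0,\qquad v(x)=\frac{(x_1-\ell-\ell'/\varepsilon,\ \ell'-x_2)}\gamma,\qquad\psi(x)=\gamma^2\Phi(v(x)).$$
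Then $v(\ell+D,0)=v^0$. If $x_1\le\ell$ and $x_2\ge0$, every $g\in K$ has $\langle g,v(x)\rangle\le v_2^0(g_2-g_1/\varepsilon)\le0$. Together with (13), this proves (i).

*Step 2: the trajectory.* In the coordinates $v$, recursion (11) reads
$$v^+=v-h(\Pi(v)+\xi+\omega),\qquad u=v^+-h(Q-1)\xi,\qquad\xi=\Pi(u)-\Pi(v),$$
where $\omega=\mu(x_1,-x_2)/\gamma$.

At each trial point $v^j$, we have $0\le x_1\le\ell+D$ and $0\le x_2\le D$. Also $D/\gamma\le2W/\varepsilon$, so (12) gives $\|\omega\|\le\varepsilon^2/4$. Since $u-v=-h(\Pi(v)+\omega+Q\xi)$ and $\langle\xi,u-v\rangle\ge0$,
$$\|\xi\|\le\|\Pi(v)+\omega\|/Q\le\varepsilon^2/4 .$$

Thus the true direction of step $h_j$ from $v^{j-1}$ is within $\varepsilon^2/2$ of $\Pi(v^{j-1})$, and lies in $[0,1+2\varepsilon]^2$. It depends continuously on the trial directions, because proximal maps are continuous. By Brouwer's theorem, we can choose the trial directions equal to the true ones. Then $v^0,\dots,v^m$ is the actual trajectory.

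*Step 3: proof of (ii).* It suffices to show that all points $v$ and $u$ are coordinatewise nonnegative. This is clear for the $v^j$.

In one of the first $m$ steps, suppose that $u_i<0$. Then (13) and (14) give $\xi_i\le0$, so $u_i\ge v_i^+\ge0$, a contradiction.

In the last step, $v=v^m\in K$. Put $\tau=h/(1+hQ)\le1/2$ and
$$u=v-\tau(v+\omega)=(1-2\tau)v+2\tau\,\frac{v-\omega}2 .$$
The point $(v-\omega)/2$ satisfies the inequalities defining $K$, so $u\in K$. Hence $\xi=u-v$, and this nonnegative $u$ solves the recursion.

*Step 4: proof of (iii).* Suppose $v^{j-1}$ is curved, with $j\le m$, and put $\tau=h_j/R_{j-1}$. By (14) and Step 2,
$$0<X_j\le\big(1-(1+\varepsilon/2)\tau\big)X_{j-1},\qquad Y_j\ge(1-\tau)Y_{j-1}.$$
So $\tau<1$ and $v^j$ is curved. By Bernoulli's inequality, $Y^{1+\varepsilon/2}/X$ does not decrease in this step.

This ratio is at most $1/\varepsilon$ at $v^m$, while curved points have $Y/X\ge\varepsilon$. The first curved point therefore has $Y\le\varepsilon^{-4/\varepsilon}$. Before that point, the second coordinate of each direction is at most $2\varepsilon^2$. Hence
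$$v_2^0\le\varepsilon^{-4/\varepsilon}+2\varepsilon^2\Sigma,\qquad v_1^0\le1+(1+2\varepsilon)\Sigma .$$
It follows that $D/\gamma\le(1+4\varepsilon)W$ and $v^0_2\le2\varepsilon W$.

The last direction has second coordinate at least $1-2\varepsilon$, so
$$D'\ge\gamma\big((1-2\varepsilon)(b+2)-1\big)\ge(1-2\varepsilon)\gamma b .$$
Both claims of (iii) follow. ∎

The second lemma selects the long steps. It is a variant of the extremal argument of Jung, Cho, and Yun (2026) and Ye and Liu (2026), proved here for completeness.

Place cells with masses $m_0,\dots,m_T>0$ in a row, separated by walls of sizes $b_1,\dots,b_T\ge0$. Cutting at a set $\mathcal C$ of walls leaves intervals. The weight $W_i$ of an interval is the sum of its cell masses and interior wall sizes. Put
$$V(\mathcal C)=\prod_iW_i\Big/\prod_{t\in\mathcal C}\theta b_t,\qquad V_*=\min_{\mathcal C}V(\mathcal C),$$
with $V(\mathcal C)=\infty$ if a wall of size zero is cut.

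**Lemma 6.** $V_*^\beta\le\sum_jm_j^\beta$.

*Proof. Step 1: a scalar inequality.* We show that
$$x,y>0,\quad x+y+xy/\theta=1\quad\Longrightarrow\quad x^\beta+y^\beta\ge1.\tag{15}$$
We have $x^\theta\ge x+(1-\theta)x(1-x)\ge x+(1-\theta)xy$, and likewise for $y$. As $3-2\theta\ge1/\theta$, this gives $(1+x^\theta)(1+y^\theta)\ge2$. It thus suffices to prove $x^\alpha+y^\alpha\ge1$ on the curve $(1+x)(1+y)=2$. By symmetry, take $0\le x\le r$.

Along this curve, the derivative of $x^\alpha+y^\alpha$ has the sign of
$$k(x)=(\alpha-1)\ln\frac xy+\ln\frac{1+x}{1+y}.$$
In turn, $k'$ has the sign of $\alpha-1+2\alpha x-(1+\alpha)x^2$, which changes once on $[0,r]$, from negative to positive. Since $k(0^+)=\infty$ and $k(r)=0$, the function $x^\alpha+y^\alpha$ first rises and then falls. It equals 1 at both ends, which proves (15).

*Step 2: induction on $T$.* The case $T=0$ is trivial. Cutting at wall $t$ shows that
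$$V_*\le V_*^{\rm left}V_*^{\rm right}/(\theta b_t).\tag{16}$$
By induction, the continuous function $V_*(b)$ tends to zero as $\max_tb_t\to\infty$. So we may assume that $b$ maximizes it. Call $\mathcal C$ *tight* if $V(\mathcal C)=V_*$.

Adding a cut $t$ that produces weights $U,U'$ multiplies $V$ by $UU'/(\theta b_t(U+U'+b_t))$. This factor is strictly increasing in $U$ and $U'$, and other cuts can only shrink these weights. For sets of finite value, therefore,
$$V(\mathcal C\cup\mathcal C')\,V(\mathcal C\cap\mathcal C')\le V(\mathcal C)V(\mathcal C'),$$
strictly if the sets are nonempty and disjoint. Thus tight sets are closed under intersection, and any two nonempty tight sets meet. Three facts follow.

- At every maximizer, $\emptyset$ is tight. Otherwise all tight sets share a wall, and slightly decreasing it would increase $V_*$.
- Some nonempty set is tight. Otherwise slightly increasing a wall would increase $V_*$.
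- The smallest nonempty tight set is a singleton $\{t\}$. Otherwise, perturb two of its walls, keeping their product and increasing their sum. This gives a maximizer at which $\emptyset$ is not tight.

Hence $V_*=W_1+W_2+b_t=W_1W_2/(\theta b_t)$. Since $V_*^{\rm left}\le W_1$ and $V_*^{\rm right}\le W_2$, inequality (16) forces equality in both. Apply (15) to $W_1/V_*$ and $W_2/V_*$, and then use the induction hypothesis. ∎

**Choosing the cuts.** Put $h_t=1/(\mu+c_{t-1})$ and $b_t=\max\{h_t-2,0\}$. Give every cell mass $B+2$, except that $m_T=\Lambda:=\varepsilon^3/(100\mu)$. Since $\Lambda$ is proportional to $L/\mu$ and $\alpha'<\beta$, Lemma 6 gives, for large $L/\mu$,
$$V_*\le\big(\Lambda^\beta+T(B+2)^\beta\big)^{1/\beta}\le1.1\Lambda .$$

Take an optimal set of cuts, with sizes $\hat b_1,\dots,\hat b_I$ and interval weights $W_1,\dots,W_{I+1}$. Each $W_i$ is at least $B$ plus the sum of the steps inside its interval. Optimality has two further consequences.

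- No interval benefits from further cuts, so Lemma 6 applied to that interval gives $W_i\le1.1\Lambda$.
- Removing cut $i$ does not help, so $W_iW_{i+1}/\hat b_i\le W_i+W_{i+1}+\hat b_i$. Treating $\hat b_i\le W_i$ and $\hat b_i>W_i$ separately gives $W_iW_{i+1}/\hat b_i\le3.3\Lambda$.

**Building the chain.** Start from $\ell_1=0$ and $D_1=1$. For $i=1,\dots,I$, apply Lemma 5 to interval $i$ and the cut that follows it. This produces $\psi_i$, $\ell_{i+1}$ and $D_{i+1}$. Condition (12) holds for the first interval, and it persists because
$$\mu W_{i+1}(1+\ell_{i+1}/D_{i+1})\le\mu\big(W_{i+1}+W_iW_{i+1}/\hat b_i\big)\le4.4\mu\Lambda<\varepsilon^3/16 .$$

Let $f(x)=\sum_{i=1}^I\psi_i(x_i,x_{i+1})$ on $\mathbb R^{I+1}$, and start from $x=(1,0,\dots,0)$. This $f$ is convex and 2-smooth, and $f\ge f(0)=0$.

We claim that during interval $i\le I$ and its cut, $(x_i,x_{i+1})$ follows the trajectory of Lemma 5 and all later coordinates stay zero. To check one step, take $(u_i,u_{i+1})$ from that lemma and set the later coordinates of $u$ to zero. Choose the earlier coordinates to minimize the objective of the proximal equation with the others fixed. By (i) and (ii), both $\partial_2\psi_{i-1}$ and all $\nabla\psi_j$ with $j>i$ vanish at $x$ and at $u$. So this $u$ is the unique solution of (11), and the claim follows by induction.

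After the last cut, $x_{I+1}=\ell_{I+1}+D_{I+1}$, where
$$D_{I+1}\ge\prod_{i\le I}\frac{\theta\hat b_i}{W_i}=\frac{W_{I+1}}{V_*}\ge\frac1{1.1}.$$
By the same argument, each remaining step multiplies this coordinate by $1-\mu h$, provided the result is at least $\ell_{I+1}$. By (12), the total decrease is at most $\varepsilon^3D_{I+1}/16$, so this proviso always holds. Hence $\|w_T\|\ge0.9$, while $\|w_0\|=1$ and $w^*=0$. ∎

### A.8 Proof of Proposition 1

Along a common eigenvector with local curvatures $a_k$ and mean $\bar a$, an exact round multiplies the error by
$$R(c)=1-\bar a\;\overline{(a_k+c)^{-1}}.$$

(a) Take two Workers and two coordinates, with curvature pairs $(\mu,\mu+2\delta)$ and $(\mu,\mu)$. If $\mu+c\le\delta/4$, the first coordinate has $R(c)<-1$. Otherwise, the second has $R(c)\ge1-4\mu/\delta$.

(b) Take $p\ge\delta/\mu$, $a_1=\mu+\delta$, and $a_k=\mu$ for $k>1$. The multiplier is now $1-\bar a/(a_1+c)$, which is at least $1-2\mu/\delta$ for every $c\ge0$.

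(c) The $a_k$ have variance at most $\delta^2$. Jensen's inequality gives $R(0)\le0$. Also,
$$\overline{(a_k+\delta)^{-1}}=\frac1{\bar a+\delta}+\overline{\frac{(a_k-\bar a)^2}{(\bar a+\delta)^2(a_k+\delta)}}\le\frac{\bar a+2\delta}{(\bar a+\delta)^2}\le\frac1{\bar a},$$
so $R(\delta)\ge0$. Thus $R$ has a zero $c^\circ\in[0,\delta]$.

Let $a_{(1)}<a_{(2)}<\cdots$ be the distinct curvatures. The other zeros $-s_j$ lie between consecutive poles, so $a_{(j)}<s_j<a_{(j+1)}$. For $c\ge0$,
$$|R(c)|=\frac{|c-c^\circ|}{c+a_{(1)}}\prod_j\frac{c+s_j}{c+a_{(j+1)}}\le\frac{|c-c^\circ|}{c+\mu}.$$
Following Young (1953), let the $c_t$ be the zeros of $\mathcal T_T(1-2c/\delta)$, where $\mathcal T_T$ is the Chebyshev polynomial of degree $T$. Then $\prod_t|R(c_t)|\le1/\mathcal T_T(1+2\mu/\delta)$, which gives the stated rate. ∎
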